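# Small Tolerances for Free: Update Length and Restoration Counts of Butterfly Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted tangent orthogonal finetuning builds a rotation from factors $\mathrm{polar}(I+S)$, where $S$ lies in a fixed space of skew-symmetric matrices and a tolerance $\tau$ limits $\|S\|_2$. We ask how small $\tau$ can be before more restorations are needed to reach every rotation. Consider a butterfly with $m$ factors, radix $r$, and $n=r^{m-1}$ blocks per factor, and let
$$\Gamma=\min_{k\ge1}\big(n\,(r\sqrt m)^{k(k-1)}\big)^{1/(2k+2)}.$$
We prove that the total update length needed to reach every rotation is $n/\Gamma$, up to a factor $2^{O(\sqrt{\log n})}$. For a two-factor Monarch support in dimension $d$, this is $d^{3/8+o(1)}$, whereas Givens elimination gives $d^{1/2}$. The number of restorations stays within a constant factor of the parameter-counting bound for all $\tau\ge\Gamma^{-1+\delta}$, and the exponent $-1$ is optimal. The lower bound extends to every fixed linear support.

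## 1 Introduction

Orthogonal finetuning multiplies a pretrained weight by a structured rotation. The method RTOFT of Zhao et al. (2026) trains a skew-symmetric matrix $S$ until its spectral norm reaches a tolerance $\tau$. It then performs a *restoration*, which merges $\mathrm{polar}(I+S)$ into the weight and resets $S$. This keeps the orthogonality defect below $\tau^2$.

For a block-diagonal $S$, Zhao et al. show that three restorations of unrestricted size reach every block-diagonal rotation. Under a tolerance the number is $\Theta(1/\tau)$, so a smaller defect always has a price. A butterfly support is different, because it is not closed under commutators and its restorations generate all rotations. This leads us to ask *how small the tolerance can be before it increases the number of restorations needed to reach every rotation*.

For $m$ factors with $n$ blocks each, counting parameters shows that $n/m$ restorations are necessary. Block Givens elimination uses $O(n/\tau)$ restorations and total update length $O(n)$. Counting gives no lower bound on the length, since a short run can contain arbitrarily many restorations. We obtain three results.

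- **Update length.** We determine the necessary length up to a factor $2^{O(\sqrt{\log n})}$, for every depth, block size, and power-of-two radix. At fixed depth it is smaller than the elimination bound by a power of the dimension (Section 3).
- **Critical tolerance.** An optimal $O(n/m)$ restorations reach every rotation exactly, even as the tolerance tends to zero, and we locate the threshold at which this fails (Section 4).
- **General supports.** We give a lower bound for any linear support. It shows that no sparsity pattern of comparable row size improves on the exponents of a Monarch support (Section 5).

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\log$ for the binary logarithm, and $c,C$ for positive absolute constants. For a skew-symmetric $S$, let
$$\Phi(S)=\mathrm{polar}(I+S)=(I+S)(I-S^2)^{-1/2}.$$
A *support* is a linear space $\mathcal S$ of skew-symmetric $d\times d$ matrices. Define
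$$\ell(R)=\inf\Big\{\sum_t\|S_t\|:\ R=\prod_t\Phi(S_t),\ S_t\in\mathcal S\Big\},\qquad L(\mathcal S)=\sup_{R\in\mathcal{SO}(d)}\ell(R),$$
where the products are finite. By the triangle inequality, $\ell(R)$ is the infimum of the total update length of Zhao et al. over all updates and restoration schedules that return $R$.

For $0<\tau\le1$, the *cost* of $R$ is the least number of factors in such a product with every $\|S_t\|\le\tau$. We denote the largest cost of a rotation by $N(\mathcal S,\tau)$.

Let $r\ge2$ be a power of two, $m\ge2$, and $w\ge1$. A *site* is a word of $m$ digits from $\mathbb F_2^{\log r}$, and each site carries $w$ coordinates. The *butterfly support* consists of the skew-symmetric matrices whose $w\times w$ block $S_{xy}$ vanishes whenever $x$ and $y$ differ in more than one digit. It is the first-order form of a product of $m$ factors, each with $n$ blocks of size $b$, where
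$$n=r^{m-1},\qquad b=rw,\qquad d=nb.$$
The case $r=2$ is BOFT at full depth (Liu et al., 2024). The case $r=b$, which we call a *Monarch support*, is the pattern of Monarch and group-and-shuffle factorizations (Dao et al., 2022; Gorbunov et al., 2024).

For real $n,\beta\ge2$, let
$$\Gamma(n,\beta)=\min_{k=1,2,\dots}\big(n\beta^{k(k-1)}\big)^{1/(2k+2)}.$$
For a butterfly support, $\Gamma$ means $\Gamma(n,r\sqrt m)$. Asymptotic statements are for $n\to\infty$, uniformly in $r$, $m$, and $w$. Appendix A contains the proofs.

## 3 Update Length of Butterfly Supports

**Theorem 1 (Update length).** *Every butterfly support satisfies*
$$L(\mathcal S)=\frac n\Gamma\,2^{O(\sqrt{\log n})}.$$

Table 1 evaluates the formula.

| Support | Givens elimination | $L(\mathcal S)$ | $1/\Gamma$ |
|---|---|---|---|
| Monarch, $m=2$ | $d^{1/2}$ | $d^{3/8}$ | $d^{-1/8}$ |
| Monarch, $2\le m\le5$ | $n$ | $n^{3/4}$ | $n^{-1/4}$ |
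| Monarch, $5\le m\le11$ | $b^{m-1}$ | $b^{(5m-7)/6}$ | $b^{-(m+1)/6}$ |
| BOFT, any block size | $2^m$ | $2^{m-\sqrt{(m\log m)/2}}$ | $2^{-\sqrt{(m\log m)/2}}$ |

*Table 1: Update lengths and critical tolerances, up to factors $2^{O(\sqrt{\log n})}$.*

The exponent $3/4$ can be seen informally as follows. A typical rotation is a product of about $n/M$ layers, each generated by $M$ shifted block diagonals of norm about $n^{-1/2}$. Conjugating an element of the support by a rotation of angle $1/M$ moves a fraction $1/M$ of it onto another diagonal. Visiting $M$ such rotations takes constant length. The $M$ conjugated elements need norm $Mn^{-1/2}$ each, so their total length is also constant when $M=n^{1/4}$. Deeper butterflies nest this construction $k$ times.

## 4 Numbers of Restorations under a Small Tolerance

**Theorem 2 (Critical tolerance).** *For every butterfly support and every $0<\tau\le1$,*
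$$N(\mathcal S,\tau)=n\max\Big\{1,\frac1{\Gamma\tau}\Big\}\,2^{O(\sqrt{\log n})}.$$
*Moreover, for fixed $0<\delta<1$ and large $n$,*
$$\frac nm\le N(\mathcal S,\tau)\le C_\delta\frac nm\quad\text{if }\tau\ge\Gamma^{-1+\delta},\qquad N(\mathcal S,\tau)\ge n\,\Gamma^{\delta/2}\quad\text{if }\tau\le\Gamma^{-1-\delta}.$$
*The same bounds hold if every factor must have $\|S_t\|=\tau$.*

The last statement means that the drift trigger itself can produce these products, with $S$ moving along a straight line in each cycle. The defect bound can therefore be lowered to $\Gamma^{-2+2\delta}$ with only a constant factor more restorations. For a two-factor Monarch support, this is almost $d^{-1/4}$.

## 5 Lower Bound for Any Fixed Support

Let $\mathcal S^k$ be the span of all products of $k$ elements of $\mathcal S$.

**Theorem 3 (Correlation with a random rotation).** *Let $d\ge3$ and let $\mathcal S\ne0$ be any support. Suppose that a real $n\ge2$ and an integer $\beta\ge2$ satisfy $\dim\mathcal S^k\le\beta^{k-1}d^2/n$ for all $k\ge1$. If $U$ is Haar distributed on $\mathcal{SO}(d)$, then for every $L\ge1$,*
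$$\mathbb E\sup_{\ell(R)<L}\frac{\mathrm{tr}(U^\top R)}d\le C\ln n\,\sqrt{\frac{L\,\Gamma(n,\beta)}n}.$$
*In particular, $L(\mathcal S)\ge cn/(\Gamma(n,\beta)\ln^2n)$.*

Well below this length, the best approximation to a typical $U$ has $\|U-R\|_F^2=(2-o(1))d$, which the identity already achieves. Allowing approximation thus does not change the rates in Table 1.

**Corollary 4 (Optimal sparsity pattern).** *Fix $m\ge2$, and let $d=b^m$ with $b$ a power of two. Suppose that the matrices of a support vanish outside a fixed pattern with at most $mb$ positions in each row. Then its update length is at least $2^{-O(\sqrt{\log d})}$ times that of the Monarch support.*

## 6 Related Work

Products of $O(d)$ butterfly matrices contain all orthogonal matrices (Dao et al., 2020; Liu et al., 2024), and meshes of plane rotations achieve linear depth (Clements et al., 2016). Li et al. (2026) relate the reach of repeated merging to the connectivity of the blocks. Lee et al. (2019) bound the control time on a general graph by $O(d^3)$, in a model with fixed couplings and free diagonal controls. We know of no earlier $o(n)$ bound on the update length of a butterfly support.

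The closest geometric problem is the diameter of the complexity geometry of Nielsen (2005), whose generators are few-qubit Hamiltonians. Brown (2021) and Fang (2026) prove lower bounds for it.

Several tools below are borrowed. Haar matrices have mostly small Givens angles (Russell et al., 2017; Hamerly et al., 2024), and Lemma 10 adds a schedule in which the largest angle of a typical layer is small. Producing commutators by fast oscillation is classical (Sussmann & Liu, 1991), and Mackay et al. (2026) use arbitrarily fast driving to create complex components of small amplitude. We also use Hamming codes and the composition method of Suzuki (1990) and Yoshida (1990). The lower bound follows the idea of Maurey's empirical method (Pisier, 1981), with the unbiased estimator of Rhee & Glynn (2015).

## 7 Conclusion

For butterfly supports, the number of parameters determines the number of restorations down to the tolerance $\Gamma^{-1+o(1)}$, and the update length determines it below that. These results are asymptotic. They describe what some sequence of updates can reach, and make no claim about what an optimizer finds. Removing the factor $2^{O(\sqrt{\log n})}$ remains open.

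## A Proofs

### A.1 Properties of $\Phi$ and $\Gamma$

The series $(1+x)(1-x^2)^{-1/2}=1+x+\cdots$ has all its coefficients in $[0,1]$. It defines $\Phi(zS)$ for complex $z$ with $\|zS\|<1$, and
$$\Phi(zS)^{-1}=\Phi(-zS),\qquad\|\Phi(zS)\|\le(1-\|zS\|)^{-1}.\tag{1}$$
The series also shows that $\Phi$ is $4$-Lipschitz on the ball of radius $1/2$. On real skew-symmetric matrices of norm at most $n$, it is $Cn^2$-Lipschitz, by the resolvent identity applied to $(I-S^2)^{-1/2}=\frac2\pi\int_0^\infty((1+x^2)I-S^2)^{-1}dx$.

An eigenvalue $i\vartheta$ of $S$ gives the eigenvalue $e^{i\arctan\vartheta}$ of $\Phi(S)$. We will use that $\arctan\tau\ge\tau/2$ for $\tau\le1$.

**Lemma 5.** *If $K$ attains the minimum in $\Gamma(n,\beta)$, then*
$$\beta^{K-1}\le\Gamma(n,\beta)\le\beta^K,\qquad\beta^{(K-1)(K+2)}\le n.$$
*Moreover, $\Gamma(n,\beta)\le n^{1/4}$, and changing $\beta$ by a bounded factor changes $\Gamma(n,\beta)$ by a factor $2^{O(\sqrt{\log n})}$.*

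*Proof.* The $k$-th term $f_k$ satisfies $f_k^{k+1}=f_{k-1}^k\beta^{k-1}$, where $f_0=\sqrt n\ge f_1$. Hence $f_K\le f_{K-1}$ and $f_K\le f_{K+1}$ give the first two inequalities. The third is a rearrangement of $\beta^{K-1}\le f_K$, and it implies $K\le1+\sqrt{\log n}$. Finally, $f_1=n^{1/4}$, and $\Gamma(n,\beta)\le\Gamma(n,x\beta)\le x^{K/2}\Gamma(n,\beta)$ for $x\ge1$. ∎

### A.2 Unbiased Codes

We work with matrix functions that are analytic near the closed unit disc and have real Taylor coefficients, under the norm $\sup_{|z|\le1}\|F(z)\|$. Constant functions are included. For a random matrix $Z$, let $\mathrm{rms}(Z)=\|\mathbb EZZ^*\|^{1/2}$. This is a norm, since it equals $\sup_{\|v\|=1}(\mathbb E\|Z^*v\|^2)^{1/2}$.

A *code* for a set $\mathcal X$ consists of

- a countable list of functions $T_\omega$, with numbers $\lambda_\omega\geq 0$ such that $\sum_\omega e^{-\lambda_\omega}\le1$;
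- for every $F\in\mathcal X$, a random index $\omega$ such that $T_\omega$ is square integrable and $\mathbb ET_\omega=F$.

Its *size* is $\sup_F\mathbb E\lambda_\omega$, and its *error* is $\sup_F\sup_{|z|\le1}\mathrm{rms}(T_\omega(z)-F(z))$. When several codes are used together, we draw their indices independently and add the numbers $\lambda_\omega$, so their sizes add.

**Lemma 6 (Codes from nets).** *Let $\mathcal E\ge1$. If $\mathcal X$ has a $2^{-j}\eta$-net with at most $\exp(2^{3j/2}\mathcal E)$ points for every $j\ge0$, then it has a code with error at most $4\eta$ and size at most $C\mathcal E$.*

*Proof.* Let $A_j$ be the point of the $j$-th net nearest to $F$. Draw $j\ge1$ with probability $p_j=2\cdot3^{-j}$, and return $A_0+(A_j-A_{j-1})/p_j$. The mean is $F$, and the squared error is at most $\sum_j9\cdot4^{-j}\eta^2/p_j<16\eta^2$. Assign $\lambda=\ln(1/p_j)+3\cdot2^{3j/2}\mathcal E$ to the index $(j,A_0,A_{j-1},A_j)$. Then $\sum e^{-\lambda}\le1$, and $\mathbb E\lambda\le C\mathcal E$ because $2^{3/2}<3$. ∎

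A ball of radius $\rho$ in a normed space of dimension $D$ has an $\epsilon$-net with at most $(1+2\rho/\epsilon)^D$ points. Hence a Lipschitz image of this ball has a code with error $\epsilon$ and size $O(D\ln n)$, provided that $\rho$, $1/\epsilon$, and the Lipschitz constant are at most $n^{O(1)}$. We call this a *direct code*.

**Lemma 7 (Errors add in quadrature).** *Let $\|A_i\|\le a_i$ with $a_i\ge1$ for $i\le s$. Let $Z_i$ be independent and centered with $\mathrm{rms}(Z_i)\le\epsilon$, where $s\epsilon^2\le1$. Then $\prod_i(A_i+Z_i)-\prod_iA_i$ is centered, with rms at most $\sqrt{2s}\,\epsilon\prod_ia_i$.*

*Proof.* Expand the product as $\sum_I\Pi_I$, where $I$ is the set of positions at which $Z_i$ is chosen. Independence gives $\mathbb E\Pi_I=0$ for $I\neq\emptyset$ and $\mathbb E\Pi_I\Pi_{I'}^*=0$ for $I\ne I'$. Taking expectations from the last factor to the first gives $\|\mathbb E\Pi_I\Pi_I^*\|\le\epsilon^{2|I|}\prod_ia_i^2$. Sum over nonempty $I$ and use $(1+\epsilon^2)^s-1\le2s\epsilon^2$. ∎

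### A.3 Proof of Theorem 3

Write $\Gamma=\Gamma(n,\beta)$, and take $K$ from Lemma 5. We may assume $L\le n/\Gamma$, since the bound is otherwise trivial.

Let $\mathcal F$ be the set of functions $F(z)=\prod_t\Phi(zS_t)$ with $S_t\in\mathcal S$ and $\sum_t\|S_t\|\le1/2$. By (1), they have norm at most $\prod_t(1-\|S_t\|)^{-1}\le2$. The coefficient of $z^j$ lies in $\mathcal S^j$.

Given an integer $\sigma\ge2$, cut such a product greedily into maximal runs of total norm at most $1/(2\sigma)$, each followed by one further factor. Every complete pair has total norm above $1/(2\sigma)$. After padding with zeros, we obtain
$$F(z)=\prod_{i=1}^\sigma F_i(z/\sigma)\,\Phi(zS_i'),\qquad F_i\in\mathcal F,\quad S_i'\in\mathcal S,\quad\|S_i'\|\le\tfrac12.\tag{2}$$

**Initial code.** Cauchy's estimate gives $F_i(z/\sigma)=I+zF_i'(0)/\sigma+O(\sigma^{-2})$. Rounding the $2\sigma$ matrices $F_i'(0),S_i'\in\mathcal S$ to accuracy $\sigma^{-2}$ therefore determines $F$ within $C/\sigma$. For $\epsilon\le1$, this gives an $\epsilon$-net whose cardinality has logarithm at most $C(d^2/n)\epsilon^{-1}\ln(2/\epsilon)$. By Lemma 6, $\mathcal F$ has a code with error $\eta_0=1/20$ and size $Cd^2/n$.

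**Refinement.** Suppose that $\mathcal F$ has a code with error $\eta\le1/2$ and size $\mathcal E$. Fix $k\ge1$ and $\sigma\ge2$, and let $\epsilon=\sigma^{-k-1}\eta$. In every use below, $\epsilon\ge n^{-C}$ by Lemma 5. We encode the factors of (2) in three parts.

- The terms of $F_i(z/\sigma)$ of degree above $k$ are taken from the given code for $F_i$. By Cauchy's formula, each coefficient of $F_i$ has rms error at most $\eta$. These terms therefore have error at most $\sum_{j>k}\sigma^{-j}\eta\le2\epsilon$.
- The terms of degrees $1,\dots,k$ lie in a ball of radius $2$ and dimension at most $2\beta^{k-1}d^2/n$. We use a direct code with error $\epsilon$.
- For $\Phi(zS_i')$, we also use a direct code with error $\epsilon$.

Since $2\sigma(3\epsilon)^2\le1$, Lemma 7 applies, with $\prod a_i\le2$. The resulting code for $\mathcal F$ has
$$\text{error}\le12\,\sigma^{-k-1/2}\eta,\qquad\text{size}\le\sigma\big(\mathcal E+C\beta^{k-1}(d^2/n)\ln n\big).$$

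Apply this for $k=1,\dots,K-1$ with $\sigma=\beta$. The error bound after step $k$ is $\eta_0\,12^k\beta^{-k(k+2)/2}\le10\eta_0=1/2$, so each next step is allowed. Finish with $k=K$ and $\sigma=\lceil12\Gamma/\beta^{K-1}\rceil$. By Lemma 5, $12\Gamma\le\sigma\beta^{K-1}\le13\Gamma$. The final code has
$$\text{error}\le\eta_0\,\beta^{K(K-1)/2}\,\Gamma^{-K-1/2}=\eta_0\sqrt{\Gamma/n},\qquad\text{size}\le CK\Gamma(d^2/n)\ln n.$$

**Whole runs.** If $\ell(R)<L$, the same greedy cutting writes $R$ as a product of $2\lceil2L\rceil\le6L$ orthogonal matrices. They alternate between $F(1)$ with $F\in\mathcal F$ and $\Phi(S)$ with $\|S\|\le n$. Use the final code for the former and a direct code of the same error for the latter. By Lemma 7, we obtain a code for $\{R:\ell(R)<L\}$ with $\mathbb E\|T_\omega\|_F^2\le2d$ and size at most
$$\mathcal E_*=CL\Gamma(d^2/n)\ln^2n.$$

For a fixed $T\ne0$, concentration on $\mathcal{SO}(d)$ gives $\Pr(\mathrm{tr}(U^\top T)>x\|T\|_F)\le e^{-cdx^2}$ (Meckes, 2019, Theorem 5.17). A union bound then yields a variable $\xi(U)\ge0$ with $\Pr(\xi>x)\le e^{-x}$ such that
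$$\mathrm{tr}(U^\top T_\omega)\le\|T_\omega\|_F\sqrt{(\lambda_\omega+\xi)/(cd)}\quad\text{for all }\omega.$$
Average over the random index of $R$ and apply Cauchy–Schwarz. This gives $\mathrm{tr}(U^\top R)\le C\sqrt{\mathcal E_*+\xi}$ for all such $R$ at once. Since $\mathbb E\xi\le1$ and $d^2/n\ge\dim\mathcal S\ge1$, the first claim follows. The second follows by taking $R=U$ when $L>L(\mathcal S)$. ∎

### A.4 Setup for the Upper Bound

Sections A.4–A.7 prove the following statement, with $n$ larger than an absolute constant throughout.

**Proposition 8.** *For every butterfly support there is $\beta\ge2$ within a constant factor of $r\sqrt m$ such that, for $10/\sqrt{\log n}\le\varepsilon\le1/10$ and $0<\tau\le1$,*
$$N(\mathcal S,\tau)\le2^{C/\varepsilon}\Big(\frac nm+\frac{n\log n}{\Gamma(n,\beta)^{1-6\varepsilon}\,\tau}\Big).$$

**Turns and routing.** A *step* is a word with exactly one nonzero digit. A *turn* along a step $v$ applies a plane rotation, tensored with $I_w$, to each pair of sites $\{x,x+v\}$. If its angles are at most $\alpha$ in absolute value, its cost is at most $1+2\alpha/\tau$.

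Every permutation of $\mathbb F_2^e$ is a product of $2e-1$ rounds of swaps, each along a single bit (Beneš, 1965). Replace each swap by a rotation through $\pi/2$. Since $e=m\log r\le2\log n$, every permutation of the sites can be realized, up to a sign at each site, at cost $C\log n/\tau$. We call this *routing*.

**Parameters.** If $m<2^{12}$, let $q=1$ and $t=2$. Otherwise, let $q$ and $t$ be the largest powers of two not exceeding $m/16$ and $\sqrt m/16$, respectively. Put $\beta=rt/2\ge r$. In both cases $q\ge cm$.

Let $K$ attain the minimum in $\Gamma(n^{1-6\varepsilon},\beta)$, and let $M$ be the largest power of two not exceeding this value. Since $n^{1-6\varepsilon}<\beta^{m-1}$, Lemma 5 and the definition of $\Gamma$ give
$$K(K+1)\le m,\qquad\beta^{K-1}\le M\le\beta^K,\qquad\tfrac12\Gamma(n,\beta)^{1-6\varepsilon}\le M\le n^{1/4}.$$
Set $M_0=1$ and $M_j=M\beta^{j-K}$ for $1\le j\le K$. Then
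$$M\prod_{j=1}^KM_j=M^{K+1}\beta^{-K(K-1)/2}\le n^{1/2-3\varepsilon}.\tag{3}$$

**A tiling by steps.** Take a set of $q$ digits and $K$ further sets of $t-1$ digits, all disjoint. This uses $K+1\le m$ digits when $m<2^{12}$, and at most $m/8$ digits otherwise. Let $E_0,\dots,E_K$ be the spaces of words supported on these sets.

Write digit $i$ as $(x_i,c_i)$, where $c_i$ is its last bit. On each $E_j$, define the linear map $\phi_j=(\sum_ix_i,\sum_ic_i\mu_i)$ with the following labels $\mu_i$.

- On $E_0$, the labels are the $q$ vectors of $\mathbb F_2^{1+\log q}$ with last bit one. Let $A_0$ consist of the steps in $E_0$ whose nonzero digit has $c_i=1$. Then $\phi_0$ maps $A_0$ bijectively onto the vectors with last bit one.
- On $E_j$ with $j\ge1$, the labels are the nonzero vectors of $\mathbb F_2^{\log t}$. The image has $\beta$ elements, and each nonzero element is the image of a step.

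Shrink $E_1$ to the preimage of a subspace with $M_1$ elements. For each $j\ge1$, we can now choose a set $A_j\subset E_j$, consisting of zero and $M_j/M_{j-1}-1$ steps, which $\phi_j$ maps bijectively onto $\phi_j(E_j)$.

Let $E=\bigoplus_jE_j$, $B=|E|$, and $\mathcal C=\bigoplus_j\ker\phi_j$. Call a word in $E$ *even* or *odd* according to the last bit of $\phi_0$. Every odd word has a unique representation
$$u+a_0+a_1+\dots+a_K,\qquad u\in\mathcal C,\quad a_j\in A_j,\tag{4}$$
and $|\mathcal C|=B/(rqM)$. We have $B=rM$ when $m<2^{12}$, and $r^q\le B\le r^{m/8}$ otherwise. In both cases,
$$B\ge n^c,\qquad B/r\le n^{1/4}.\tag{5}$$

**Tiles and layers.** Let $D=Bw/2$. Index the rows of a $D\times D$ matrix $X$ by the even sites of $E$ and its columns by the odd sites, with $w$ coordinates per site. Write
$$H(X)=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix}.$$
For each digit $i$ of $E_0$, let $V_i$ be the space of words supported on that digit with $c_i=0$. A *tile* of $X$ is a submatrix whose row sites and column sites are cosets of the same $V_i$. There are at most $q(B/r)^2\le n$ tiles, each of size $b/2$. Let $|X|$ be the largest spectral norm of a tile, and put
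$$\theta=n^{-1/2}\ln n.$$

Split all sites into $h=d/D=2rn/B$ ordered *groups* of $B/2$ sites. A *layer* arranges the groups into ordered pairs and applies a matrix $e^{H(X)}$ to each pair. Its *angle* is the largest $\|X\|$ over the pairs. It is *flat* if every pair has $|X|\le\theta/3$.

### A.5 Composition and Flat Layers

**Lemma 9 (Composition).** *Let $\eta=n^{-\varepsilon}$ and $p=\lceil14/\varepsilon\rceil$. There are at most $3^p$ real numbers $\gamma_i$, with $|\gamma_i|\le3^p$, and signs $\epsilon_i$ with the following property. Suppose that $F$ is analytic and $\|F(z)^{\pm1}\|\le e^{2\eta|z|}$ for $|z|\le1/(2\eta)$, and that $F(0)=I$, $F'(0)=H$, and $\|H\|\le\eta$. Then*
$$\Big\|\prod_iF(\gamma_i)^{\epsilon_i}-e^H\Big\|\le6n^{-7}.$$

*Proof.* Suppose that $G(z)=e^{zH}+z^jZ+O(z^{j+1})$ with $j\ge2$, and let $a=1/(2-2^{1/j})$. Then
$$G(az)^2\,G(2^{1/j}az)^{-1}=e^{zH}+O(z^{j+1}),$$
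because $2a-2^{1/j}a=1$ and the two error terms $\pm2a^jz^jZ$ cancel. Both scale factors are below $3$.

Starting from $F$ and applying this for $j=2,\dots,p$ gives a product $G(z)$ of the stated form that agrees with $e^{zH}$ through order $p$. On the disc of radius $\rho=1/(2\cdot9^p\eta)$, both functions have norm at most $e$. The range of $\varepsilon$ gives $2\cdot9^p\le n^{\varepsilon/2}$, so $\rho\ge n^{\varepsilon/2}$. The Schwarz lemma bounds the difference at $z=1$ by $2e\rho^{-p-1}\le6n^{-7}$. ∎

**Lemma 10 (Decomposition into flat layers).** *Every rotation is a product of two matrices, each of which is a product of at most $64h$ flat layers followed by a rotation that is block diagonal over the groups.*

*Proof.* We use the following bounds (Davidson & Szarek, 2001, Theorem II.13). A standard Gaussian $kD\times D$ matrix has largest singular value at most $(\sqrt k+2)\sqrt D$ and smallest singular value at least $(\sqrt k-2)\sqrt D$. Each bound fails with probability at most $e^{-D/2}$.

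*Elimination.* Consider $g$ top groups and $g$ bottom groups, and a standard Gaussian $2gD\times gD$ matrix $G=\binom{G_1}{G_2}$. Orthogonalizing the block rows of $G_1$ from the last to the first gives $G_1=\Lambda O$, with $O$ orthogonal and $\Lambda$ block upper triangular. By Gaussian rotation invariance, the blocks of $\Lambda$ and $G_2O^\top$ are independent. The block $\Lambda_{ii}$ has the singular values of a Gaussian $iD\times D$ matrix, and all other nonzero blocks are standard Gaussian.

We eliminate the bottom half of $GO^\top$ one block column at a time. The rotations used before column $i$ depend only on earlier columns and do not touch top group $i$. The bottom blocks $Z_1,\dots,Z_g$ of column $i$ are therefore still independent standard Gaussians, independent of $P_0=\Lambda_{ii}$.

For $j=1,\dots,g$, let $Y=Z_jP_{j-1}^{-1}$, and apply $\Phi(H(-Y))$ to the ordered pair (bottom $j$, top $i$). This annihilates $Z_j$, leaves earlier columns unchanged, and replaces the pivot by $P_j$, where
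$$P_j^\top P_j=P_{j-1}^\top P_{j-1}+Z_j^\top Z_j.$$
The rotation equals $e^{H(X)}$, with $X=-Yf(Y^\top Y)$ and $f(x)=\arctan(\sqrt x)/\sqrt x$.

*Angles.* Let $s=i+j-1$, so that $\max\{i,j-1\}\ge s/2$. Except with probability $3e^{-D/2}$, we have $\|Z_j\|\le3\sqrt D$ and $\sigma_{\min}(P_{j-1})\ge(\sqrt{s/2}-2)\sqrt D$. Hence $\|X\|\le9/\sqrt s$ for $s\ge32$. The same bound holds for $s<32$, because $\|X\|\le\pi/2$.

Rotations that share a group occur in increasing order of $s$, and all other pairs commute. The elimination is thus a product $A$ of $2g-1$ layers, one for each $s$, whose angles sum to at most $18\sqrt{2g}$.

*Tiles.* Since $Z_j$ is independent of $P_{j-1}$, the law of $X$ is invariant under left multiplication by orthogonal matrices. For fixed unit vectors $u$ and $v$, the spherical cap bound gives
$$\Pr\big(|u^\top Xv|>x\|X\|\big)\le2e^{-Dx^2/2}.$$
For each tile, take a union bound over two $1/4$-nets, each with at most $9^{b/2}$ points. Since $b/D=h/n$, we obtain $|X|\le C\|X\|\sqrt{h\ln n/n}$, except with probability $n^{-3}$.

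*Recursion.* The matrix $A$ maps the column space of $G$ onto the top groups. If $U_1$ and $U_2$ are Haar on $\mathcal O(gD)$, independent of each other and of $G$, then $A^\top\mathrm{diag}(U_1,U_2)$ is Haar on $\mathcal O(2gD)$. Indeed, its two halves are independent uniform bases of a uniform subspace and of its complement.

Start with $2g=h$, and recurse on $U_1$ and $U_2$ in parallel. This uses fewer than $h^2\le4n^2$ pair rotations, so by (5) all the bounds above hold with probability $1-o(1)$. On that event, a Haar matrix is a product of at most $2h$ layers, whose angles sum to at most $62\sqrt h$, followed by a block-diagonal matrix. Split a layer of angle $\alpha$ into $\lceil\alpha\sqrt h\rceil$ equal layers. This gives at most $64h$ layers, each with $|X|\le C\sqrt{\ln n/n}\le\theta/3$.

The compact set $\mathcal A$ of rotations of this form therefore has measure above $1/2$ in $\mathcal{SO}(d)$. For every rotation $R$, the sets $\mathcal A$ and $R\mathcal A^{-1}$ intersect, so $R\in\mathcal A\mathcal A$. ∎

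### A.6 Cost of One Layer

**Lemma 11.** *Let $T$ be a layer with $|X|\le\theta/2$ on every pair. There is a rotation $Q$, block diagonal over the groups, such that $\|Q-I\|\le3n^{-5}$ and $TQ$ has cost at most*
$$2^{C/\varepsilon}\,|\mathcal C|\,(M+\log n/\tau).$$

*Proof.* Route each pair of groups to the even and odd sites of a coset of $E$, and undo this routing at the end. The signs do not affect tile norms. We describe the construction on $E$. It runs on all cosets at once, because the norm of a direct sum is the largest norm of its summands.

*Splitting the generator.* Let $X$ be any matrix with $|X|\le\theta$. For $u\in\mathcal C$ and $a=(a_1,\dots,a_K)\in A_1\times\dots\times A_K$, let $X_{u,a}$ be the part of $X$ on the pairs of sites with
$$x+y\in u+a_1+\dots+a_K+A_0.$$
By (4), these parts sum to $X$. Each is a sum of $q$ matrices that are direct sums of tiles up to permutation, so $\|X_{u,a}\|\le q\theta$. With $H_u=\sum_aH(X_{u,a})$, (5) gives
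$$\sum_u\|H_u\|\le|\mathcal C|Mq\theta=(B/r)\theta\le\eta.\tag{6}$$

*Writing $H_u$ through conjugates of the support.* Let $P_u$ be a routing that translates the even sites by $u$ and fixes the odd sites. For a nonzero $v\in A_j$, choose a skew-symmetric signed permutation $\Omega_v$ of the even sites that translates by $v$. Put $\alpha_j=1/M_j$ and $W_v=e^{\alpha_j\Omega_v}$, which is a turn of the even sites. Then
$$\Omega_v=\frac{W_v-\cos\alpha_j\,I}{\sin\alpha_j},$$
and the absolute values of the two coefficients sum to $\cot(\alpha_j/2)\le2M_j$.

Set $\Omega_0=W_0=I$, $\Omega_a=\Omega_{a_1}\cdots\Omega_{a_K}$, and $W_a=W_{a_1}\cdots W_{a_K}$. Expanding gives
$$\Omega_a=\sum_{a'}c_{aa'}W_{a'},\qquad\sum_{a'}|c_{aa'}|\le2^K\prod_jM_j.$$
We can write $P_u^\top H(X_{u,a})P_u=H(\Omega_aY_a)$, where $Y_a$ is supported on $x+y\in A_0$ and $\|Y_a\|\le q\theta$. In particular, $H(Y_a)\in\mathcal S$.

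Extend each $W_a$ by the identity on the odd sites, so that conjugation by it sends $H(Y)$ to $H(W_aY)$. For $|\gamma|\le3^p$, we obtain
$$\gamma H_u=P_u\Big(\sum_{a'}W_{a'}S_{a'}W_{a'}^\top\Big)P_u^\top,\qquad S_{a'}=\gamma\sum_ac_{aa'}H(Y_a)\in\mathcal S.$$
The matrices $S_{a'}$ are linear in $X$. Their norms are at most $s_{a'}=3^pq\theta\sum_a|c_{aa'}|$, which does not depend on $X$. By (3),
$$\sum_{a'}s_{a'}\le3^p\,2^K\,q\,(\ln n)\,n^{-3\varepsilon}\le\eta.$$
Here we used $3^p\le n^{\varepsilon/4}$, $K\le\sqrt m$, $q\le m\le1+\log n$, and $n^\varepsilon\ge2^{10\sqrt{\log n}}$.

*One sweep.* Let $k_a=\lceil3^ps_a/\tau\rceil$, and take the following product in lexicographic order of $a$:
$$F(z)=P_u\Big(\prod_aW_a\,\Phi(zS_a/k_a)^{k_a}\,W_a^\top\Big)P_u^\top.$$
For real $|z|\le3^p$, the displayed polar factors respect the tolerance, and there are at most $M+1/\tau$ of them.

In $W_a^\top W_{a'}$ for consecutive indices, the common prefix cancels. The entry $a_j$ changes at most $M_j$ times, including its final return to zero, and each change needs at most two turns of angle $1/M_j$. All these turns together cost at most
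$$\sum_j2M_j\Big(1+\frac2{M_j\tau}\Big)\le4M+\frac{4K}\tau.$$
Including the routing, $F(z)^{\pm1}$ costs at most $C(M+\log n/\tau)$. By (1), Lemma 9 applies to $F$, whose derivative at zero is $\gamma H_u$. Hence at most $3^p$ sweeps approximate $e^{\gamma H_u}$ within $6n^{-7}$.

*Combining the sweeps.* By (6), Lemma 9 also applies to $\prod_ue^{zH_u}$. The resulting product has at most $3^p|\mathcal C|\le n$ exponentials, and we replace each by its approximation. This defines a rotation $\Psi(X)$ that is continuous in $X$, has cost at most $C9^p|\mathcal C|(M+\log n/\tau)$, and satisfies
$$\|\Psi(X)-e^{H(X)}\|\le n^{-5}.$$

*Removing the error.* Let $J=\mathrm{diag}(I,-I)$. For an orthogonal $G$ with $\|G-I\|\le1/4$, let $Z$ be half the principal logarithm of $GJG^\top J$. Conjugation by $J$ inverts $GJG^\top J$, so $JZJ=-Z$. Since $Z$ is also skew-symmetric, $Z=H(\chi(G))$ for a matrix $\chi(G)$. The logarithm series shows that $\chi$ is $2$-Lipschitz, and $\chi(e^{H(X)})=X$.

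Let $X_*$ be the matrix of $T$ on this pair. The continuous map
$$X\mapsto X_*+X-\chi(\Psi(X))$$
sends the ball $\|X-X_*\|\le2n^{-5}$ into itself. By Brouwer's theorem, some $X$ in this ball has $\chi(\Psi(X))=X_*$. Equivalently, $\Psi(X)J\Psi(X)^\top=e^{H(X_*)}Je^{-H(X_*)}$. Thus $Q=e^{-H(X_*)}\Psi(X)$ commutes with $J$, so it is block diagonal, and $\|Q-I\|\le3n^{-5}$. ∎

### A.7 Proof of Proposition 8

By Lemma 10, it suffices to treat $T_1\cdots T_sR_0$, where the $T_i$ are flat, $s\le64h\le128n$, and $R_0$ is block diagonal over the groups.

Suppose that we have built $T_1\cdots T_{i-1}Q$, where $Q$ is block diagonal and $\|Q-I\|\le3(i-1)n^{-5}$. Then $Q^\top T_iQ$ is a layer with $|X|\le\theta/3+O(n^{-4})\le\theta/2$. Applying Lemma 11 to it continues the induction. Since $h|\mathcal C|=2n/(qM)$, all the layers together cost at most
$$2^{C/\varepsilon}\,\frac nq\Big(1+\frac{\log n}{M\tau}\Big).\tag{7}$$

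It remains to build the block-diagonal rotation $Q^\top R_0$. Split each group into $B/r$ *cells* of $r/2$ sites. In each group, block Givens elimination uses one element of $\mathcal{SO}(b)$ for each pair of cells $i<j$. Performing it in round $i+j$ takes at most $2B/r$ rounds and leaves a matrix that is block diagonal over the cells. There are $2n$ cells, and an even number of their blocks have determinant $-1$. Pairing cells of equal determinant makes this matrix one further round.

For each round, route every pair of cells to the $r$ sites that agree outside the first digit. The support contains all skew-symmetric matrices on these sites, and all rotation angles are at most $\pi$. A round therefore costs at most $C\log n/\tau$. By (5), the rounds together cost at most $Cn^{1/4}\log n/\tau\le Cn\log n/(M\tau)$. Adding (7) and using $q\ge cm$ and $M\ge\frac12\Gamma(n,\beta)^{1-6\varepsilon}$ proves the proposition. ∎

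### A.8 Proofs of Theorems 1 and 2 and Corollary 4

**Lower bounds.** A matrix in $\mathcal S^k$ connects only sites that differ in at most $k$ digits. The number of sites within this distance of a given site is
$$\sum_{j\le k}\binom mj(r-1)^j\le(r\sqrt m)^k\sum_j\binom mjm^{-j/2}\le e^{\sqrt m}(r\sqrt m)^k.$$
There are $r^m$ sites, and $r^mw^2=d^2/(rn)$. Theorem 3 therefore applies with $\beta=\lceil r\sqrt m\rceil$ and with $n/(\sqrt m\,e^{\sqrt m})$ in place of $n$. Since $m\le1+\log n$, Lemma 5 gives
$$L(\mathcal S)\ge(n/\Gamma)\,2^{-O(\sqrt{\log n})}.$$

By definition, $N(\mathcal S,\tau)\ge L(\mathcal S)/\tau$. Moreover, a smooth image of a space of dimension below $d(d-1)/2$ has measure zero in $\mathcal{SO}(d)$. As $\dim\mathcal S\le md(b-1)/2$, we also have $N(\mathcal S,\tau)\ge n/m$.

For Corollary 4, we have $\dim\mathcal S^k\le d(mb)^k$. Apply Theorem 3 with $\beta=mb$ and with $n/m$ in place of $n$, and compare with Theorem 1 using Lemma 5.

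**Upper bounds.** Take $\varepsilon=10/\sqrt{\log n}$ in Proposition 8. By Lemma 5,
$$N(\mathcal S,\tau)\le n\max\{1,1/(\Gamma\tau)\}\,2^{O(\sqrt{\log n})}.$$
This proves the first statement of Theorem 2. Taking $\tau=1/\Gamma$ in $L(\mathcal S)\le\tau N(\mathcal S,\tau)$ proves Theorem 1.

**The threshold.** The inequality of arithmetic and geometric means, applied to the terms with $k\ge2$, gives
$$\log\Gamma\ge\min\Big\{\tfrac14\log n,\ \tfrac{\sqrt2}3\sqrt{\log n\,\log(r\sqrt m)}\Big\}.$$
Since $r\sqrt m\to\infty$ as $n\to\infty$, we have $2^{O(\sqrt{\log n})}=\Gamma^{o(1)}$. The bound for $\tau\le\Gamma^{-1-\delta}$ now follows from the first statement. The bound for $\tau\ge\Gamma^{-1+\delta}$ follows from Proposition 8 with $\varepsilon=\delta/12$.

**Factors of norm exactly $\tau$.** Every matrix $S$ used in the construction leaves some digit unchanged. Split the sites by one bit of that digit, and write $S=S^0+S^1$ on the two halves. Choose $Z^i\in\mathcal S$ of norm $\tau$ supported on half $i$. Then
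$$\Phi(S)=\Phi(S^0+Z^1)\,\Phi(-Z^1)\,\Phi(S^1+Z^0)\,\Phi(-Z^0),$$
and all four arguments have norm $\tau$. This multiplies the number of restorations by four. ∎
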